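# The Price of Settling Down: Experience versus Policy Change in Continual Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Contribution(s)

We study agents with two actions and a fixed set of $N$ agent states, evaluated by deviation regret against fixed policies. The environments are finite and stationary, and they mix in polynomial time. They are also *delayed*: within the evaluation horizon, an action affects only its own reward. The accuracy $\varepsilon$ is constant in this summary.

1. We construct environments in which every agent needs $\exp(\Omega(N/M))$ steps before it can bring its regret below $1/2-\varepsilon$ while alternating slowly among $M$ policies. These environments admit a fixed policy whose regret vanishes.

   **Context:** Deviation regret for continual learning is due to Elelimy et al. (2025). Exponential lower bounds for finding a single stable solution are known (Hirsch et al., 1989; Anagnostides et al., 2026). Our bound extends to $M$ nearly linear in $N$.

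2. We give an agent that finds $M$ policies with regret at most $\varepsilon$ in $\exp(O((N/M)\ln N))$ steps, in every environment of the class.

   **Context:** No-regret learning gives the case where $M$ is of order $N$ (Farina & Perdomo, 2026). Our bound holds for every $M\le N$ and matches the lower bound up to a factor $\ln N$ in the exponent.

## Abstract

Continual reinforcement learning rests on the claim that an agent should not settle on a final policy. We ask how far an agent can settle, and how much experience this costs. We consider agents with two actions and $N$ agent states, evaluated by deviation regret against fixed policies. The environments are finite and stationary, mix in polynomial time, and react to an action only after the evaluation horizon has passed. Each of them admits a fixed policy with vanishing regret. We show that, in the worst case, the number of steps $T$ needed to reach a small constant regret while alternating slowly among $M\le N$ policies satisfies
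$$\Omega(N/M)\le \ln T\le O\big((N/M)\ln N\big).$$
Thus an agent with $T$ steps of experience may still need on the order of $N/\ln T$ policies. With fewer, its regret is close to $1/2$, which random actions already guarantee. The lower bound allows unlimited memory and computation, and it holds in environments where a simple learner that updates at every step has low regret.

## 1 Introduction

"We train until convergence and evaluate the final policy" describes much of the practice of reinforcement learning (RL). Elelimy et al. (2025) argue that continual RL should give up this focus on a final artifact. They propose to judge behavior by *deviation regret*: the return an agent would have gained by deviating, averaged over the histories it actually reached. They also observe that, in unrestricted environments, keeping this regret low requires continual learning.

That observation leaves two questions open. The first is whether the need to adapt disappears in a stationary, quickly mixing environment where a good fixed policy exists. The second is how the need declines with experience. One might hope that a long period of training would leave only a handful of policies to alternate among.

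We answer both questions for a class of environments in which a good fixed policy always exists. Up to a factor $\ln N$, the number of policies that an agent with $N$ agent states needs after $T$ steps is, in the worst case, $N/\ln T$. In particular, after any polynomial amount of training it needs $\Omega(N/\ln N)$ policies, nearly as many as online gradient ascent uses when started from scratch.

We first place the question among earlier accounts of continual learning and define what it means to settle. We then state the two bounds and discuss their limits. All proofs are in the appendix.

## 2 Three Reasons for Continual Learning

**Reason One: The World Changes.** An agent must track a target that moves. Partial observability can make a target appear to move even in a stationary world (Sutton et al., 2007). Abel et al. (2023) define continual RL through problems in which the best agents never stop changing their base policy.

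**Reason Two: The Agent Is Small.** An agent of limited capacity may have to discard knowledge and acquire it again (Kumar et al., 2023; Javed & Sutton, 2024). Under either of these two reasons, no fixed policy available to the agent is good enough.

**Reason Three: The Right Policy Cannot Be Found.** Deviation regret, like the hindsight rationality from which it derives (Morrill et al., 2021), asks for behavior that suits the situations it brings about. For a fixed policy, this is a fixed-point condition. It is close to *performative stability* (Perdomo et al., 2020), for which two extremes are understood. Finding one stable model can take exponentially many queries (Anagnostides et al., 2026). The mixture of all iterates of a no-regret learner, in contrast, is approximately stable (Farina & Perdomo, 2026).

We study the range between these extremes. Hardness for one policy does not imply hardness for two, because their errors can cancel. Lower bounds for small mixtures are known in Markov and extensive-form games (Foster et al., 2023; Anagnostides et al., 2023). There, a deviating player uses the history to identify the component in play. Our deviations are fixed policies on the agent's own states, so one such policy has to improve on all components at once.

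## 3 Settled Windows as a Measure of Adaptation

There are two actions, $0$ and $1$, and a set $[N]$ of agent states. The history before the $t$-th action is $h_t=(s_1,a_1,R_1,\dots,s_t)$. A policy is a vector $x\in\Pi=[0,1]^N$, where $x(j)$ is the probability of action $1$ in state $j$. An agent is a learning rule $\sigma$: it draws a policy $x_t\sim\sigma(h_t)$ and takes action $1$ with probability $x_t(s_t)$. We write $\|\cdot\|$ for the maximum norm, and $c,C$ for positive absolute constants that may change between statements.

Fix a horizon $H\ge1$ and a discount $\gamma\in[0,1]$, and let $\omega_i=\gamma^i/\sum_{l<H}\gamma^l$. Let $V^y(h_t)$ be the conditional expectation of the return $\sum_{i<H}\omega_iR_{t+i}$ when policy $y$ is followed from $h_t$. Define $V^\sigma(h_t)$ in the same way for the agent. The deviation regret on a window, meaning an interval $I$ of time steps, is
$$\rho_I=\max_{y\in\Pi}\frac1{|I|}\sum_{t\in I}X_t(y),\qquad X_t(y)=V^y(h_t)-V^\sigma(h_t).$$
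For $I=[1,T]$, this is the regret of Elelimy et al. (2025) against the best external deviation, with returns scaled to $[0,1]$.

**Definition 1.** A *finite environment* has finitely many hidden states $z$ and a fixed transition kernel $P(z'\mid z,a)$. Each $z$ carries an agent state $s(z)$ and rewards $R(z,0),R(z,1)\in[0,1]$.

- It is *$\tau$-mixing* if, under every fixed policy, the laws of the hidden state $\tau$ steps after any two starting states are within total variation distance $1/2$.
- It is *delayed* if, given $z_t$, the law of the triples $(s(z_{t+i}),R(z_{t+i},0),R(z_{t+i},1))$ for $0\le i<H$ does not depend on how actions are chosen.

Let $u_t(y)=y(s_t)R(z_t,1)+(1-y(s_t))R(z_t,0)$. In a delayed environment, following $y$ does not change the law of $u_t,\dots,u_{t+H-1}$. Hence
$$X_t(y)=\mathbb E[D_t(y)\mid h_t],\qquad D_t(y)=\sum_{i<H}\omega_i\big(u_{t+i}(y)-u_{t+i}(x_{t+i})\big),\tag{1}$$
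where the expectation is under the agent's own behavior. In particular, $X_t$ is affine in $y$, and uniformly random actions guarantee $\rho_I\le1/2$.

**Proposition 1.** *Every delayed, $\tau$-mixing environment has a policy $x^*$ such that always following $x^*$ gives $\rho_{[1,T]}\to0$ in probability.*

This is a standard fixed-point argument, in the manner of de Farias & Van Roy (2000) and Perkins & Pendrith (2002). It shows that an agent that knew the environment would never need to change its policy. We now measure how close a learner can come to such an agent.

**Definition 2.** A window $I$ is *$(M,L,r)$-settled* if there are reference policies $p^1,\dots,p^M$ and a partition of $I$ into at most $|I|/L$ intervals, called *phases*, with the following property. Each phase has a reference policy $p^i$ with $\|x_t-p^i\|\le r$ throughout that phase.

**Remarks.** A policy frozen for at least $L$ steps gives $M=1$ and $r=0$. An ensemble of $M$ checkpoints is also covered, under any adaptive schedule whose phases last at least $L$ steps on average. Some limit on switching is needed: by switching at every step between "always 0" and "always 1", an agent can imitate any behavior.

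We keep $H$ finite. For $\gamma<1$, using normalized infinite-horizon returns instead changes $\rho_I$ by at most $2\gamma^H$.

## 4 Experience as the Price of Settling

### 4.1 Environments That Prevent Settling

**Theorem 1 (Lower bound).** *Let $0<\varepsilon\le1/2$, $1\le M\le N$ and $H\ge1$. Put*
$$T=\lfloor\exp(c\varepsilon N/M)\rfloor,\qquad r=(\varepsilon/M)^C.$$
*There are $\tau,L\le(NH/\varepsilon)^C$ and a distribution over delayed, $\tau$-mixing environments with $N$ agent states such that the following holds for every agent and every $\gamma$. With probability at least $1-1/T$, every $(M,L,r)$-settled window $I\subseteq[1,T]$ has*
$$\rho_I\ge\tfrac12-\varepsilon .$$

The probability is over the environment and the interaction, and regret is evaluated in the environment drawn. The agent may know the distribution, and it may do anything outside $I$ at no cost.

The environments are specified by an integer $W$ and a *selector* $J:\mathbb R^N\to[N]$. At each step the environment tosses a hidden fair coin $b_t\in\{0,1\}$. It pays $1$ if $a_t=b_t$ and $0$ otherwise. If $b_t=0$, it shows a uniformly random state. If $b_t=1$, it shows the state $J_t=J(\hat x_t)$, where
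$$\hat x_t(j)=\frac{2N}W\,\#\{t'\in A_t:\ b_{t'}=0,\ s_{t'}=j,\ a_{t'}=1\},\qquad A_t=(t-H-W,\ t-H].\tag{2}$$
Steps $t'\le0$ contribute nothing. The vector $\hat x_t$ estimates the agent's recent policy.

Our selector returns a nearly minimal coordinate. It therefore asks for action $1$ in a state where the agent is least likely to take it, and a policy held for a long time earns at most about $1/2$. If only a small fraction of the states is selected during a window, a deviation can play $1$ on those states and $0$ elsewhere, and earn almost $1$.

To avoid regret with few policies, the agent must find a policy near which the selector takes many values. For the plain minimum this is easy, since the uniform policy makes all states tie. The main step of the proof is to hide all large ties. We hash the states into pairs of buckets and perturb the bucket scores. A tie within nearly every pair would then reveal a hidden fixed point in dimension about $N/M$. Each round of hashing therefore eliminates a constant fraction of the buckets, and $O(\ln (M/\varepsilon))$ rounds leave at most $\varepsilon N/M$ states.

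This step is a lower bound of the approximate Sperner type, with states as colors. Gao et al. (2024) make even three nearby colors hard to find, at a resolution exponentially small in the dimension. Rubinstein (2016) works at constant resolution, but rules out only a small constant fraction of the colors. We need to rule out almost all colors at polynomial resolution, because the resolution determines the mixing time.

These environments are easy for an agent that keeps adapting.

**Proposition 2.** *Let $0<\varepsilon\le1/2$. Consider the agent that moves $x_t(s_t)$ by $\varepsilon/3$ toward the rewarded action after each step, truncating to $[0,1]$. For every $J$ and $W$, and every window with $|I|\ge CH(N+\ln(H/\varepsilon))/\varepsilon^2$, it has $\mathbb P(\rho_I\le\varepsilon)\ge1-\varepsilon$.*

### 4.2 An Agent That Settles

In a mixing environment, let $\mu_x$ be the stationary law of the hidden state under $x$. Let $U(y,x)$ be the expected return of $y$ from a hidden state drawn from $\mu_x$, and put
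$$F(x)=\nabla_yU(y,x)\big|_{y=x}.$$
In a delayed environment, $U(\cdot,x)$ is affine with values in $[0,1]$, so
$$U(y,x)-U(x,x)=\langle F(x),y-x\rangle,\qquad\|F(x)\|_1\le1.\tag{3}$$

Online gradient ascent (Zinkevich, 2003) needs about $N$ iterates when the gradients are concentrated on few states. It needs only about $N/k$ when all their entries are at most $1/k$ in magnitude. By (3), at most $k$ entries can be larger than this. Algorithm 1 handles those entries by exhaustive search and the rest by gradient ascent. The search is a sparse form of the implicit updates of Nemirovski (2004) and Piliouras et al. (2022).

Write $[G]$ for the vector $G$ with its entries clipped to $[-1/k,1/k]$, and define
$$\Psi_w(x,G)=\max_{y\in\Pi}\big\{\langle G,y-x\rangle-\langle[G],y-w\rangle\big\}.$$

> **Algorithm 1: Settling on $M$ policies**
>
> **Input:** integers $M,k,L$ and a finite grid in $[0,1]$.
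>
> Set $w^1=(1/2,\dots,1/2)$. For $i=1,\dots,M$:
>
> 1. Form all candidates $x$ obtained by resetting at most $k$ coordinates of $w^i$ to grid values.
> 2. Interact with the environment to obtain an estimate $\hat F(x)$ for each candidate.
> 3. Let $x^i$ be a candidate minimizing $\Psi_{w^i}(x,\hat F(x))$.
> 4. Let $w^{i+1}$ be the projection of $w^i+\frac12\sqrt{Nk/M}\,[\hat F(x^i)]$ onto $\Pi$.
>
> Then cycle through $x^1,\dots,x^M$ forever, holding each for $L$ steps.

**Theorem 2 (Upper bound).** *Let $0<\varepsilon\le1/2$, $1\le M\le N$ and $L\ge(N\tau H/\varepsilon)^C$. With parameters depending only on these quantities and $\gamma$, Algorithm 1 begins to cycle after at most*
$$(N\tau H/\varepsilon)^{CN/(M\varepsilon^2)}$$
*steps. Each cycle $I$ is $(M,L,0)$-settled and, in every delayed, $\tau$-mixing environment, satisfies $\mathbb P(\rho_I\le\varepsilon)\ge1-\varepsilon$.*

### 4.3 The Trade-off

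**Corollary 1.** *There are absolute constants $a,b$ such that the following holds for $N\ge2$ and $1\le H,M\le N$. Let $T^*$ be the least $T$ for which some agent, in every delayed, $N^a$-mixing environment, produces with probability at least $3/4$ an $(M,N^b,0)$-settled window $I\subseteq[1,T]$ with $\rho_I\le1/4$. Then*
$$c\,\frac NM\le\ln T^*\le C\,\frac NM\ln N.$$

## 5 Discussion

Several objections help to mark the scope of these results.

**A repeating cycle is itself an artifact.** Algorithm 1 ignores rewards once it begins to cycle. Our results therefore measure how much policy change must remain, and they do not show that new information must keep arriving. They also take the agent state as fixed. Adding a clock would turn the cycle into one policy on a larger state space.

**The delay assumption is restrictive.** It makes the lower bound stronger, but it does limit Theorem 2. Without it, we obtain only a first-order guarantee. Applying the same search to $F/H$ in any $\tau$-mixing environment gives, with probability $1-\varepsilon$, policies with
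$$\max_y\frac1M\sum_i\langle F(x^i),y-x^i\rangle\le\varepsilon,$$
at the cost of a factor $H^2$ in the exponent (Appendix B). For each $y$, the average is the derivative at $\theta=0$ of the steady-state regret for the deviation $x\mapsto(1-\theta)x+\theta y$.

**Low deviation regret is different from high reward.** The policy of Proposition 1 need not maximize average reward. Our bounds describe what deviation regret demands of an agent, and we make no corresponding claim for other criteria.

**The hard environments are large.** Their hidden state has polynomially many bits, but the description of the selector is exponentially long in $N/M$. They also depend on $M$, and the tolerance $r$ shrinks polynomially as $M$ grows. The constants are far too poor for direct use in a benchmark.

## 6 Conclusion and Future Work

For two-action agents in delayed environments with polynomial mixing time, we determined the experience needed to settle on $M$ policies, up to one logarithmic factor in the exponent. Stationarity, fast mixing and the existence of a good fixed policy do not remove the need for policy change. In the worst case, that need declines only with the logarithm of experience. The remaining logarithm, the dependence on $\varepsilon$ and on the number of actions, and full deviation regret without delay are open.

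## Appendix

We use the following form of the Azuma–Hoeffding inequality.

**Fact 1.** *Let $(\mathcal F_t)$ be a filtration. Let $Y_t\in[-2,2]$ be $\mathcal F_{t+p}$-measurable with $\mathbb E[Y_t\mid\mathcal F_t]=0$. For every interval $I$ with $|I|\ge p$,*
$$\mathbb P\Big(\Big|\sum_{t\in I}Y_t\Big|>\alpha|I|\Big)\le2p\exp\Big(-\frac{\alpha^2|I|}{16p}\Big).$$

Indeed, each residue class modulo $p$ is a martingale difference sequence with at least $|I|/(2p)$ terms. Apply the usual inequality to each class. We call $p$ the lag.

### A Proof of Theorem 1

#### A.1 Hiding a Fixed Point

Put $\eta=1/100$, $\kappa=\eta^2/32$ and $\Lambda=2000$. A map $f:\mathbb R^k\to[-1,1]^k$ *moves* a point $q$ if $|f_i(q)-q_i|\ge\kappa$ for at least $\kappa k$ coordinates $i$.

The next lemma is a version of the hidden-path construction of Hirsch et al. (1989), developed further by Babichenko (2016) and Rubinstein (2016). We include a proof with the norms that we need.

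**Lemma 1.** *For all $k,Q\ge1$, there is a distribution over maps $f:\mathbb R^k\to[-1,1]^k$, each $\Lambda$-Lipschitz in the maximum norm, with the following property. Any adaptive randomized algorithm making $Q$ queries to $f$ queries only points that $f$ moves, except with probability at most $11Q^2e^{-k/20000}$.*

*Proof.* We define $f$ on $[-1,1]^k$ and extend it by clipping its argument. This preserves the Lipschitz constant. If $f$ moves the clipped point, it also moves the original point. We may therefore assume that all queries lie in the cube. In this proof, $(q,q')=\frac1k\sum_iq_iq_i'$ and $|q|=(q,q)^{1/2}\le\|q\|$.

**The path.** Let $n=2Q$, and draw $\nu_0,\dots,\nu_n$ independently and uniformly from $\{-1,1\}^k$. Call a list of vertices *good* if $|(\nu_i,\nu_j)|\le\eta$ for all $i\ne j$. If the list is not good, set $f=0$.

Otherwise, let $\Gamma$ be the piecewise linear path with $\Gamma(i)=\nu_i$, extended by constants outside $[0,n]$. Define
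$$d(q)=\min_\lambda|q-\Gamma(\lambda)|,\qquad\psi_j(q)=\max\{(q,\nu_j)-1/4,\ 0\}.$$
Suppose $q$ is within distance $3\eta$ of the segment from $\nu_i$ to $\nu_{i+1}$. Then
$$(q,\nu_j)\le4\eta\ \text{ for }j\notin\{i,i+1\},\qquad\max\{(q,\nu_i),(q,\nu_{i+1})\}\ge\tfrac12-4\eta.\tag{4}$$
Only $\psi_i$ and $\psi_{i+1}$ can be nonzero, and their sum is at least $1/5$. Hence
$$\theta(q)=\frac{\sum_jj\,\psi_j(q)}{\sum_j\psi_j(q)}$$
lies in $[i,i+1]$ and is locally $5$-Lipschitz on $\{d<3\eta\}$.

**The map.** Let $\beta(d)$ equal $2$ for $d\le\eta/2$ and $-2$ for $d\ge\eta$. Let $\alpha(d)$ equal $1$ for $d\le\eta$ and $0$ for $d\ge2\eta$. Interpolate both linearly. With $d=d(q)$, set
$$f(q)=\alpha(d)\,\Gamma\big(\theta(q)+\beta(d)\big)+(1-\alpha(d))\,\nu_0,$$
which is read as $\nu_0$ when $d\ge2\eta$. The path is $2$-Lipschitz in the maximum norm. So $f$ is locally Lipschitz with constant $2/\eta+2(5+8/\eta)\le\Lambda$. The bound is global because the cube is convex.

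**Points away from the end are moved.** Suppose $\psi_j(q)=0$ for all $j>n-2$. We claim that $|f(q)-q|\ge\eta/2$.

This is immediate if $d\ge\eta/2$ and $f(q)$ lies on the path. That covers $\eta/2\le d\le\eta$, the case $d\ge2\eta$, and the case $\eta<d<2\eta$ with $\theta\le2$. In the two remaining cases, let the nearest segment join $\nu_i$ and $\nu_{i+1}$.

- If $d<\eta/2$, then $f(q)=\Gamma(\theta+2)$ with $i+2\le\theta+2\le n$.
- If $\eta<d<2\eta$ and $\theta>2$, then $i\ge2$, and $f(q)$ is a convex combination of $\nu_0,\dots,\nu_{i-1}$.

In both cases, $f(q)$ has inner product at most $\eta$ with each of $\nu_i$ and $\nu_{i+1}$. By (4), $|f(q)-q|\ge1/2-5\eta$, which proves the claim.

Let $\pi$ be the fraction of coordinates displaced by at least $\eta/4$. No coordinate is displaced by more than $2$, so $\eta^2/4\le4\pi+\eta^2/16$. Thus $\pi\ge\kappa$, and $f$ moves $q$.

**Queries advance slowly.** Suppose $l\le n-2$ and $\psi_j(q)=0$ for all $j>l$. By (4), every segment within distance $2\eta$ of $q$ starts at an index at most $l$. Also, $\theta(q)\le l$ whenever it is needed. So $f(q)$ equals the value of the map built from $\nu_0,\dots,\nu_{l+2}$ alone.

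Run the algorithm against an oracle that answers the $i$-th query using the map built from $\nu_0,\dots,\nu_{2i}$. In this run, the $i$-th query $q^i$ is independent of $\nu_j$ for $j>2i-2$. For each such $j$, Hoeffding's inequality gives $\mathbb P(\psi_j(q^i)>0)\le e^{-k/32}$.

Suppose the full list is good and none of these events occurs. Then every answer agrees with $f$, so this run is the true run, and every query is moved. The probability of failure is at most
$$(n+1)^2e^{-\eta^2k/2}+Qne^{-k/32}\le11Q^2e^{-k/20000}.\qquad\square$$

#### A.2 Hiding Large Ties

Fix $k\ge1$ with $K=\lceil6k/\kappa\rceil\le N$, and put $m=\lceil(5/\kappa)\ln(eN/K)\rceil$. A *bucket* is an element of $[k]\times\{+,-\}$. We first choose the hash functions. The property we need is list recoverability (Guruswami & Indyk, 2001), and the usual random-code argument supplies it.

**Lemma 2.** *There are maps $\chi_1,\dots,\chi_m$ from $[N]$ to the buckets with the following property. For any sets $B_1,\dots,B_m$ of at least $\kappa k$ buckets each, fewer than $K$ states $j$ satisfy $\chi_\ell(j)\notin B_\ell$ for all $\ell$.*

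*Proof.* Choose all values independently and uniformly. For fixed sets $B_\ell$, a fixed set of $K$ states avoids them with probability at most $e^{-\kappa mK/2}$. A union bound gives failure probability at most
$$4^{km}(eN/K)^Ke^{-\kappa mK/2}\le\exp\Big(\kappa mK\Big(\frac{\ln4}6+\frac15-\frac12\Big)\Big)<1.\qquad\square$$

**The selector.** Fix these maps and a $\Lambda$-Lipschitz map $f:\mathbb R^k\to[-1,1]^k$. Let $\delta_\ell=\varepsilon(\kappa/10)^\ell$. Given $x\in\mathbb R^N$, start from the scores $v^0=x$. For $\ell=1,\dots,m$, do the following.

1. Let $\underline v_{i,\pm}$ be the least score $v^{\ell-1}(j)$ among the states with $\chi_\ell(j)=(i,\pm)$.
2. Set $q^\ell_i=(\underline v_{i,-}-\underline v_{i,+})/\delta_\ell$. If either bucket is empty, set $q_i^\ell=0$.
3. Obtain $v^\ell$ by adding $\delta_\ell f_i(q^\ell)$ to the score of every state in bucket $(i,+)$, for each $i$.

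Let $J(x)$ be the first minimizer of $v^m$. Computing it takes $m$ queries to $f$. Call $x$ *decisive* if $f$ moves all of $q^1,\dots,q^m$.

**Lemma 3.** *For every $x$, we have $x(J(x))\le\min_jx(j)+\varepsilon$. If $x$ is decisive, then $J$ takes fewer than $K$ values on the ball $\{x':\|x'-x\|\le r_0\}$, where*
$$r_0=\frac{\kappa\delta_m}{5(1+2\Lambda)^m}.$$

*Proof.* Round $\ell$ changes each score by at most $\delta_\ell$. Therefore $\|v^m-x\|\le\varepsilon/2$, which gives the first claim. For the same reason, $\|v^m-v^\ell\|\le\kappa\delta_\ell/5$.

Minima are $1$-Lipschitz, so each round is a $(1+2\Lambda)$-Lipschitz map on scores. For $\|x'-x\|\le r_0$ and every $\ell$, it follows that
$$\|v^m(x')-v^\ell(x)\|\le\|v^m(x')-v^\ell(x')\|+(1+2\Lambda)^\ell r_0\le\tfrac25\kappa\delta_\ell.\tag{5}$$

Let $B_\ell$ be the set of buckets of $\chi_\ell$ that contain no state with $v^\ell(x)$-score below $\min v^\ell(x)+\kappa\delta_\ell$. If both buckets of pair $i$ are nonempty, their minima after round $\ell$ differ by exactly
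$$\delta_\ell\,|f_i(q^\ell)-q_i^\ell|.$$
So whenever $|f_i(q^\ell)-q^\ell_i|\ge\kappa$, one of the two belongs to $B_\ell$. An empty bucket belongs to $B_\ell$ in any case. As $x$ is decisive, $|B_\ell|\ge\kappa k$.

By (5), the $v^\ell(x)$-score of $J(x')$ is within $\frac45\kappa\delta_\ell$ of the minimum. Hence $\chi_\ell(J(x'))\notin B_\ell$ for every $\ell$. The sets $B_\ell$ do not depend on $x'$, so Lemma 2 completes the proof. $\square$

#### A.3 From Selectors to Deviation Regret

We prove the bound $1/2-6\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ then gives the theorem.

**Parameters.** Let $k=\lfloor\kappa\varepsilon N/(7M)\rfloor$. If $k=0$, then $T=1$ for small enough $c$, and there is nothing to prove. Otherwise,
$$\frac{\varepsilon N}{3M}\le K\le\frac{\varepsilon N}M,\qquad m=O(\ln(M/\varepsilon)).$$
For small enough $c$, we also have $T^6\le e^{k/20000}$ and $T\le e^N$. Set
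$$r=r_0/8,\qquad W=\lceil400N^3/r^2\rceil,\qquad\tau=H+W+1,\qquad L=\lceil6H\tau/\varepsilon\rceil.$$
Then $(\varepsilon/M)^C\le r\le\varepsilon/8$ and $\tau,L\le(NH/\varepsilon)^C$. Proving the claim for this $r$ proves it for every smaller tolerance. We may assume $L\le T$, since otherwise no window is settled. In particular, $H\le T$ and $m\le W\le T$.

Draw $f$ from Lemma 1 with $Q=mT$, and use the resulting selector in the environment of Section 4.1.

**Delay and mixing.** Define the *mark* of step $t$ to be $s_t$ if $b_t=0$ and $a_t=1$, and blank otherwise. The hidden state consists of $b_t$, $s_t$ and the last $H+W$ marks. By (2), an action taken at time $t$ or later affects no $J_{t+i}$ with $i<H$. So the environment is delayed.

Run two copies under one fixed policy, from any two hidden states, with the same randomness. Their new marks agree from the second step onward, because marks do not depend on the selector. Their hidden states therefore agree after $\tau$ steps.

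**Four likely events.** Write $\bar y$ for the mean coordinate of $y$, and put
$$\bar u_t(y)=\tfrac12(1-\bar y)+\tfrac12y(J_t),\qquad\iota_{t,j}=\mathbf 1\{b_t=0,\ s_t=j\}.$$
Consider the following events, in which all intervals lie within $[1,T]$.

- **(E0)** Every $\hat x_t$ with $t\le T$ is decisive.
- **(E1)** For all $y\in\Pi$ and all intervals with $|I|\ge L$, we have $|\sum_{t\in I}(D_t(y)-X_t(y))|\le\varepsilon|I|$.
- **(E2)** For all $y\in\Pi$ and all intervals $I$, we have $|\sum_{t\in I}(u_t(y)-\bar u_t(y))|\le\varepsilon|I|+W$.
- **(E3)** For all $j$ and all intervals $A$ of length $W$,
$$\Big|\frac{2N}W\sum_{t\in A}\iota_{t,j}-1\Big|\le r,\qquad\Big|\frac{2N}W\sum_{t\in A}\iota_{t,j}\big(a_t-x_t(j)\big)\Big|\le r.$$

The first $T$ steps of the interaction can be simulated with $mT$ queries to $f$. By Lemma 1, (E0) fails with probability at most $11T^4e^{-k/20000}\le11/T^2$.

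For the other events, fix $f$. The expressions in (E1) and (E2) are affine in $y$, so it suffices to treat the $2^N$ vertices of $\Pi$.

For (E1), let $\mathcal F_t$ be generated by $h_t$ and $x_1,\dots,x_{t-1}$. Given $h_t$, the earlier policies do not affect the law of the future, so (1) holds with $\mathcal F_t$ in place of $h_t$. An action and its reward reveal the coin, so $D_t(y)$ is $\mathcal F_{t+H}$-measurable. Fact 1 applies with lag $H$.

For (E2) and (E3), condition on everything that precedes the draw of $(b_t,s_t)$. Each of
$$u_t(y)-\bar u_t(y),\qquad \iota_{t,j}-\frac1{2N},\qquad \iota_{t,j}(a_t-x_t(j))$$
then has mean zero, and Fact 1 applies with lag $1$. Intervals shorter than $W$ satisfy (E2) trivially.

Since $L/H\ge W$, each of (E1) and (E2) fails with probability at most $T^22^{N+1}He^{-\varepsilon^2W/16}$. The event (E3) fails with probability at most $4NTe^{-r^2W/(64N^2)}$. Each of these bounds is at most $e^{-2N}\le T^{-2}$. All four events therefore hold with probability at least $1-14/T^2\ge1-1/T$. Assume from now on that they do.

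**Few states are selected.** Let $I\subseteq[1,T]$ be $(M,L,r)$-settled. Call $t\in I$ *regular* if $A_t$ lies in the same phase as $t$. At most $\tau$ steps of each phase are not regular.

If $t$ is regular and its phase has reference policy $p$, then (E3) gives
$$\|\hat x_t-p\|\le r+r(1+r)+r\le4r.\tag{6}$$
Thus the estimates at all regular steps with reference policy $p$ lie within $8r=r_0$ of any one of them, and that one is decisive by (E0). By Lemma 3, fewer than $K$ states are selected at these steps.

Over all reference policies, the set $\{J_t:t\text{ regular}\}$ has at most $MK\le\varepsilon N$ elements. Let $y$ be its indicator vector.

**One deviation improves every phase.** At a regular step, $\bar u_t(y)\ge1-\varepsilon/2$. By (6) and the first claim of Lemma 3,
$$p(J_t)\le\min_jp(j)+\varepsilon+8r\le\bar p+2\varepsilon.$$
Hence $\bar u_t(p)\le1/2+\varepsilon$. At the other steps, $\bar u_t(y)-\bar u_t(p)\ge-1$.

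Now apply (E2) to both $y$ and $p$ on a phase $I'$, and use $|u_t(x_t)-u_t(p)|\le r$. This gives
$$\sum_{t\in I'}\big(u_t(y)-u_t(x_t)\big)\ge\big(\tfrac12-\tfrac72\varepsilon-r\big)|I'|-\tfrac32\tau-2W\ge\big(\tfrac12-4\varepsilon\big)|I'|-4\tau.$$
Shifting an interval by fewer than $H$ steps changes at most $2H$ terms, so
$$\Big|\sum_{t\in I}D_t(y)-\sum_{t\in I}\big(u_t(y)-u_t(x_t)\big)\Big|\le2H.\tag{7}$$
Sum over the at most $|I|/L$ phases, and apply (7) and (E1). Since $|I|\ge L$,
$$\rho_I\ge\frac12-5\varepsilon-\frac{4\tau+2H}L\ge\frac12-6\varepsilon.\qquad\square$$

### B Proof of Theorem 2

We show that $F$ can be estimated, that it determines the regret of a policy held for a long time, and that a good sparse candidate always exists.

**Lemma 4.** *In a $\tau$-mixing environment, $\|F(x)\|_1\le H$ and*
$$\|F(x)-F(x')\|_1\le\lambda\|x-x'\|,\qquad\lambda=4H(2\tau+H).$$
*Starting from any history, an agent can estimate $F(x)$ to $\ell_1$-error $\zeta$, with probability $1-\delta$, in a number of steps polynomial in $N,\tau,H,1/\zeta$ and $\ln(1/\delta)$.*

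*Proof.* Start from $\mu_x$, and allow a different policy at each offset $l<H$. The expected return is affine in each of these policies and lies in $[0,1]$. Each partial gradient therefore has $\ell_1$-norm at most $1$. The vector $F(x)$ is the sum of the $H$ partial gradients at $(x,\dots,x)$.

The $l$-th partial gradient is the mean of the following experiment. Follow $x$ for $H$ steps, except that the action $a$ at offset $l$ is uniform. Let $s$ be the state at that offset and $G$ the return. Record $2(2a-1)G\,e_s$, where $e_s$ is a coordinate vector. The record has $\ell_1$-norm at most $2$.

Coupling the actions for $\tau$ steps and using mixing gives
$$\mathrm{TV}(\mu_x,\mu_{x'})\le\tfrac12\mathrm{TV}(\mu_x,\mu_{x'})+\tau\|x-x'\|.$$
The experiments for $x$ and $x'$ are thus within total variation distance $(2\tau+H)\|x-x'\|$. Their means differ in $\ell_1$ by at most four times this amount. Summing over $l$ gives the Lipschitz bound.

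To estimate $F(x)$, precede each experiment by $\tau\lceil\log_2(8H/\zeta)\rceil$ steps of $x$. Conditionally on the past, the bias is then at most $\zeta/(2H)$ in $\ell_1$ for each offset. Repeat the experiments and average. Azuma–Hoeffding bounds the sampling error of each offset and coordinate by $\zeta/(2NH)$ after polynomially many repetitions. $\square$

**Lemma 5.** *In a delayed, $\tau$-mixing environment, condition on the history at the start of a window $I$. Suppose the agent is then committed to $x$ throughout $I$. If $|I|$ exceeds a fixed polynomial in $N,\tau,H,1/\varepsilon$ and $\ln(1/\delta)$, then with probability at least $1-\delta$,*
$$\Big|\frac1{|I|}\sum_{t\in I}X_t(y)-\langle F(x),y-x\rangle\Big|\le\varepsilon\quad\text{for all }y\in\Pi.$$

*Proof.* Let $B=\tau\lceil\log_2(8/\varepsilon)\rceil$, and consider the steps $t$ with $[t-B,t+H)\subseteq I$. At these steps,
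$$X_t(y)=\mathbb E[V^y(z_t)-V^x(z_t)\mid h_t],$$
where $V^y(z)$ is the expected return of $y$ from hidden state $z$. By the tower property, mixing and (3), $\mathbb E[X_t(y)\mid h_{t-B}]$ is within $\varepsilon/4$ of $\langle F(x),y-x\rangle$.

Apply Fact 1 to $X_t(y)-\mathbb E[X_t(y)\mid h_{t-B}]$, with lag $B$ and $\alpha=\varepsilon/4$. Take a union bound over the vertices of $\Pi$, and extend to all $y$ by affinity. The other steps number at most $B+H$, and they contribute at most $2(B+H)/|I|\le\varepsilon/2$. $\square$

**Lemma 6.** *Let $F:\Pi\to\mathbb R^N$ be continuous with $\|F\|_1\le1$. For every $w\in\Pi$, some $x\in\Pi$ differs from $w$ in at most $k$ coordinates and satisfies $\Psi_w(x,F(x))\le0$.*

*Proof.* The correspondence
$$x\mapsto\operatorname*{arg\,max}_{x'\in\Pi}\Big\{\langle F(x),x'\rangle-\tfrac1k\|x'-w\|_1\Big\}$$
has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $x$. Put $G=F(x)$. The maximization separates over coordinates:

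- If $|G_j|<1/k$, then $x(j)=w(j)$.
- If $G_j=1/k$, then $x(j)\ge w(j)$. If $G_j>1/k$, then $x(j)=1$.
- If $G_j=-1/k$, then $x(j)\le w(j)$. If $G_j<-1/k$, then $x(j)=0$.

At most $k$ coordinates have $|G_j|\ge1/k$, which gives sparsity. For the second claim, we show that every $y\in\Pi$ and every $j$ satisfy
$$G_j\big(y(j)-x(j)\big)\le[G]_j\big(y(j)-w(j)\big).$$
For $|G_j|\le1/k$, this is immediate from the list. For $G_j>1/k$, it follows from
$$G_j(y(j)-1)\le\frac{y(j)-1}k\le\frac{y(j)-w(j)}k.$$
The case $G_j<-1/k$ is symmetric. Summing over $j$ completes the proof. $\square$

**The search.** Run Algorithm 1 with $k=\lceil16N/(M\varepsilon^2)\rceil$, estimation accuracy $\zeta=\varepsilon/24$, and the grid of multiples of $1/\lceil\lambda/\zeta\rceil$. The number of estimates is at most
$$M\big(N(\lceil\lambda/\zeta\rceil+1)+1\big)^k.$$
By Lemma 4 and a union bound, all of them are accurate with probability at least $1-\varepsilon/2$, within the stated number of steps. We pad the search so that its length is fixed. Assume that all estimates are accurate.

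From the definition of $\Psi$,
$$\Psi_w(x',G')\le\Psi_w(x,G)+2\|G'-G\|_1+\|G\|_1\|x'-x\|.$$
Take the point given by Lemma 6 for $w^i$, and round its changed coordinates to the grid. The result is a candidate $x'$ with $\Psi_{w^i}(x',\hat F(x'))\le5\zeta$. The chosen candidate $x^i$ does at least as well. Writing $g^i=[\hat F(x^i)]$, we obtain
$$\langle F(x^i),y-x^i\rangle\le\langle g^i,y-w^i\rangle+6\zeta\quad\text{for all }y\in\Pi.$$

**The gradient steps.** Clipping gives $\|g^i\|_2^2\le(1+\zeta)/k\le2/k$. Let $\xi=\frac12\sqrt{Nk/M}$ be the step size. Projection does not increase the Euclidean distance to $y$, so
$$\langle g^i,y-w^i\rangle\le\frac{\|y-w^i\|_2^2-\|y-w^{i+1}\|_2^2}{2\xi}+\frac\xi2\|g^i\|_2^2.\tag{8}$$
The sum over $i$ is at most $N/(8\xi)+\xi M/k\le\sqrt{NM/k}$. Therefore
$$\max_{y\in\Pi}\frac1M\sum_{i=1}^M\langle F(x^i),y-x^i\rangle\le\sqrt{\frac N{kM}}+6\zeta\le\frac\varepsilon2.\tag{9}$$

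**The cycle.** Apply Lemma 5 to each of the $M$ phases of a cycle $I$, with accuracy $\varepsilon/2$ and failure probability $\varepsilon/(2M)$. Together with (9), this gives $\rho_I\le\varepsilon$ with probability at least $1-\varepsilon$. $\square$

The derivation of (9) used delay only through $\|F\|_1\le1$. In any mixing environment, Lemma 4 gives this bound for $F/H$. Running the search on $F/H$ with accuracy $\varepsilon/H$ proves the first-order statement in Section 5.

### C Remaining Proofs

**Proof of Proposition 1.** By Lemma 4, $F$ is continuous. By Brouwer's theorem, some $x^*$ equals the projection of $x^*+F(x^*)$ onto $\Pi$. This means that $\langle F(x^*),y-x^*\rangle\le0$ for all $y$, with equality at $y=x^*$. Now apply Lemma 5 to $I=[1,T]$. $\square$

**Proof of Proposition 2.** The function $u_t$ has gradient $(2b_t-1)e_{s_t}$, so the agent performs projected gradient ascent with step size $\varepsilon/3$. Summing the analogue of (8) over $I$ gives, for every $y$,
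$$\sum_{t\in I}\big(u_t(y)-u_t(x_t)\big)\le\frac{3N}{2\varepsilon}+\frac{\varepsilon|I|}6\le\frac{\varepsilon|I|}3.$$
Passing to $D_t$ by (7) costs at most $2H\le\varepsilon|I|/3$. Passing to $X_t$ as in (E1) costs at most $\varepsilon|I|/3$, except with probability $2^{N+1}H\exp(-\varepsilon^2|I|/(144H))\le\varepsilon$. $\square$

**Proof of Corollary 1.** Use Theorem 1 with $\varepsilon=1/8$ and Theorem 2 with $\varepsilon=1/4$. Choose an integer $a$ so that $N^a$ bounds the mixing time in Theorem 1. Then choose an integer $b\ge1$ so that $N^b$ bounds the phase lengths required by both theorems.

The search followed by one cycle gives the upper bound. For the lower bound, let $T$ be as in Theorem 1, and note that $T^*\ge N^b\ge2$. If $T^*\le T$, every agent succeeds with probability at most $1/T\le1/2$ in some environment, which contradicts the definition of $T^*$. Hence $T^*\ge T+1\ge\exp(cN/(8M))$. $\square$
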